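# Nonlinear Causal Mixture Models: Spectral Characterization and Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled data often come from a few unlabeled subpopulations with different causal mechanisms. Once hidden heterogeneity is admitted, it can also be used to explain the data in the wrong causal direction. We determine exactly which mechanisms allow this. Let the effect given the cause be a finite Gaussian mixture whose weights, means and variances are arbitrary measurable functions of the cause. Let a rival model use *any* latent variable and *any* mechanism, provided it has some independent additive Gaussian noise. We show that a reversed model can exist only if the variances are constant and the means are the eigenvalues of symmetric matrix pencils $A+xB$. Conversely, every such family is reversible for suitable weights. Outside this exception, the causal order of a nonlinear causal mixture model is identifiable against arbitrary latent confounding, and it determines the graph and the mechanisms. The order can be estimated consistently without fitting a mixture. Finiteness of the true mixture is essential: with countably many subpopulations, even sinusoidal mechanisms are reversible.

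## 1 Introduction

Observational data can reveal the direction of an effect when the mechanism is restricted. The classical example is a nonlinear function with additive Gaussian noise, which has no model of the same form in the reverse direction [Hoyer et al., 2008]. This argument assumes that all samples obey one mechanism.

Consider a study relating a biomarker $X$ to a symptom $Y$ in patients with a few unrecorded disease subtypes, each with its own response curve. Mameche et al. [2025] introduced *causal mixture models* for such data. They studied linear mechanisms and left guarantees for nonlinear ones open. Suppose now that a nonlinear mixture with $X\to Y$ fits perfectly. A skeptic can answer that $Y$ causes $X$, and that the patients differ in other unrecorded ways. Nothing obliges the skeptic to use a few subtypes: age, genotype and exposure form a continuum. Identifiability within a class of finite mixtures does not answer this objection.

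The skeptic can be right about the fit. Let $X,N$ be independent standard normal variables, and let a fair coin choose the sign in

$$Y=\pm\sqrt{1+X^2}+N. \tag{1}$$

Each branch alone is identifiable. Yet the pooled distribution is also generated exactly by $X=g(Y,U)+N'/\sqrt2$, where $Y,U,N'$ are independent and $N'$ is standard normal (Section 6). The reason is that the two branches are the eigenvalues of $\begin{pmatrix}X&1\\1&-X\end{pmatrix}$.

**Spectral Characterization** We prove that eigenvalue curves are the only way this can happen, and we determine the role of the size of each latent variable.

| True latent | Rival latent | Reversible mechanisms | Theorem |
|---|---|---|---|
| finite | arbitrary | exactly the eigenvalue curves of pencils $A+xB$ | 3.2(a, b) |
| finite | countable | exactly the straight lines | 3.2(b, c) |
| countable | countable | include the translates of $\frac14\sin x$ | 3.6 |

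From the first row we derive identifiability of causal graphs of any size, and a consistent procedure for the causal order. All proofs are in the appendix.

## 2 Causal Model

Let $\mathcal G$ be a directed acyclic graph on $[n]$ with parent sets $\mathrm{Pa}_j$, numbered so that parents precede children. A *finite causal mixture model* (CMM) generates

$$X_j=f_{j,Z_j}(X_{\mathrm{Pa}_j})+\sigma_{j,Z_j}(X_{\mathrm{Pa}_j})\,N_j,\qquad j\in[n]. \tag{2}$$

**Assumption 1.** The $N_j$ are independent standard normal variables, independent of $Z=(Z_1,\dots,Z_n)$. Each $Z_j$ takes finitely many values, all with positive probability. The functions $f_{jk},\sigma_{jk}$ are measurable, and $\sigma_{jk}\ge\sigma_0$ for some $\sigma_0>0$.

The joint law of $Z$ is arbitrary, so the labels may confound any set of variables. Noise that is itself a finite Gaussian mixture is covered by enlarging $Z_j$. Mameche et al. [2025] treat affine $f_{jk}$, constant variance, and independent mixing variables that are each shared by a group of nodes.

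Labels have no meaning where two mechanisms cross, so we work with the unordered set

$$\mathcal M_j(x)=\{(f_{jk}(x),\sigma^2_{jk}(x))\}_k,$$

which we call the *menu* of $X_j$. More generally, suppose that $Y$ given $X=x$ is a finite mixture of nondegenerate Gaussians. Its menu $\mathcal M(x)$ is the set of (mean, variance) pairs with positive weight.

**Rival Models** An *explanation* of the law of $X$ in an order $\prec$ is a model

$$X_j=g_j\big((X_i)_{i\prec j},U\big)+\tau_jN_j',\qquad \tau_j>0, \tag{3}$$

that generates this law. Here $U$ is an arbitrary latent variable, the $g_j$ are measurable, and the $N_j'$ are independent standard normal variables, independent of $U$.

This class allows confounders of any dimension, interacting with the causes in any way. The $\tau_j$ can be arbitrarily small, and all remaining noise can be placed in $U$. Some restriction is necessary: with $\tau_j=0$, conditional quantile functions explain every law in every order.

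**Problem 1.** *Given the law of a finite CMM, determine the orders in which it has an explanation, and recover $\mathcal G$ and the menus.*

## 3 Theory

We begin with two variables. Call $(X,Y)$ *reversible* if it has the law of $(g(Y,U)+\tau N,\,Y)$, where $\tau>0$ and $N$ is standard normal and independent of $(Y,U)$. Call it *discretely reversible* if $U$ can be taken to have countably many values.

**Definition 3.1** (Spectral Menu). A menu is *spectral* if there are $s_1,\dots,s_L>0$ and real symmetric matrices $A_l,B_l$ such that, for Lebesgue-almost every $x\in\mathbb R$,

$$\mathcal M(x)=\bigcup_{l=1}^L \operatorname{spec}(A_l+xB_l)\times\{s_l\}.$$

It is *linear* if the matrices can be chosen diagonal.

**Theorem 3.2** (Characterization of Reversible Mixtures). *Suppose that, for almost every $x$, the law of $Y$ given $X=x$ is a finite Gaussian mixture with menu $\mathcal M(x)$.*

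*(a) If $(X,Y)$ is reversible, then $\mathcal M$ is spectral.*

*(b) Every spectral menu is the menu of a reversible pair. Every linear menu is the menu of a discretely reversible pair.*

*(c) If $(X,Y)$ is discretely reversible, then $\mathcal M$ is linear.*

The theorem assumes nothing about the law of the cause or the smoothness of the mechanisms. The weights, and even the number of components, may vary with $x$.

The idea behind (a) is that the rival's noise continues the conditional law of $Y$ to complex values of $x$. A finite mixture can follow this continuation only if its variances are constant and its means are algebraic functions of linear growth. The means are then the roots of a hyperbolic polynomial, and the Helton–Vinnikov theorem supplies the matrices. Part (b) rests on Stahl's proof of the Bessis–Moussa–Villani (BMV) conjecture.

For graphs, we measure how much private Gaussian noise a variable carries.

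**Definition 3.3** (Removable Variance). For $i\in S\subseteq[n]$, let $v_i(S)$ be the supremum of all $v\ge0$ for which $X_S$ has the law of $\tilde X+\sqrt v\,Ne_i$. Here $\tilde X$ is any random vector, $e_i$ is the $i$th unit vector, and $N$ is standard normal and independent of $\tilde X$.

An edge $i\to j$ is *spectral* if $x_i\mapsto\mathcal M_j(x_i,u)$ is spectral for almost every value $u$ of the other parents. A set is *ancestral* if it contains the parents of its members.

**Theorem 3.4** (Identifiability against Arbitrary Latent Variables). *Consider a finite CMM without spectral edges.*

*(a) Let $S$ be ancestral and $i\in S$. Then $v_i(S)=0$ if $i$ has a child in $S$, and $v_i(S)\ge\sigma_0^2$ otherwise.*

*(b) An order admits an explanation (3) if and only if it is a topological order of $\mathcal G$.*

*(c) The law of $X$ determines $\mathcal G$, and determines the menus almost everywhere. Any other finite CMM with this law has the same menus and a graph containing $\mathcal G$.*

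Neither faithfulness nor a bound on the degrees is required. One subpopulation with, say, a sigmoidal or cubic-spline response already makes an edge nonspectral (Section 6).

**Corollary 3.5.** *Suppose in addition that the mechanisms $(f_{jk},\sigma_{jk})$ of each node are real analytic and distinct. Among such models, the law of $X$ determines the individual mechanisms and the joint law of $Z$, up to renumbering the states. In particular, it determines which nodes share a mixing variable.*

One might expect discreteness of the true labels to be what matters. In fact finiteness is needed.

**Theorem 3.6** (Countable Mixtures Are Not Identifiable). *Let $f$ be smooth and $2\pi$-periodic with $|f'|\le1/4$. There is a pair $(X,Y)$ with the same law as $(Y,X)$ such that*

$$Y=f(X)+U+N/\sqrt2,$$

*where $U$ takes values in $\pi\mathbb Q$ and $N$ is standard normal and independent of $(X,U)$. The same law is generated by $Y=f_Z(X)+N/\sqrt2$ with measurable $f_k$, countable $Z$, and mutually independent $X,Z,N$.*

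By symmetry, the same equations hold with cause and effect exchanged.

## 4 Algorithm

Theorem 3.4(a) reduces causal ordering to estimating $v_i(S)$. By Bochner's theorem, variance $v$ is removable exactly when the characteristic function of $X_S$, multiplied by $e^{vt_i^2/2}$, is positive definite.

**Estimating Removable Variance** Fix a dense sequence $t_1,t_2,\dots$ in $\mathbb R^n$. Write $t^S$ for $t$ with the coordinates outside $S$ set to zero. Given $r$ independent samples with empirical characteristic function $\hat\chi$, form the Hermitian matrices

$$\Gamma_m(v)=\Big[\hat\chi(t_a^S-t_b^S)\,e^{v(t_{ai}-t_{bi})^2/2}\Big]_{a,b\le m}.$$

*Reject* $v$ if, for some $m\le r$,

$$\lambda_{\min}(\Gamma_m(v))<-r^{-1/3}\,m\max_{a,b\le m}e^{(t_{ai}-t_{bi})^2/2}. \tag{4}$$

Let $\hat v_i(S)$ be the smallest rejected multiple of $2^{-\lceil\log_2r\rceil}$ in $[0,1]$, or $1$ if there is none.

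```
Algorithm 1: ORDER BY REMOVABLE VARIANCE
Input: r samples of X        Output: a causal order T
S ← [n];  T ← [ ]
while S is not empty do
    i ← an element of S with the largest estimate v̂_i(S)
    prepend i to T and remove i from S
return T
```

**Theorem 4.1** (Consistency). *For a finite CMM without spectral edges, almost surely, Algorithm 1 returns a topological order of $\mathcal G$ for all sufficiently large $r$.*

The procedure solves $O(n^2r^2)$ eigenvalue problems of size at most $r$. It needs no likelihood oracle, no bound on the number of subpopulations, and no function class for the mechanisms.

## 5 Related Work

For a homogeneous population, identifiability is well studied for additive noise [Hoyer et al., 2008; Peters et al., 2014] and location-scale noise [Immer et al., 2023]. These results compare two models of the same restricted form. Theorem 3.2 lets the rival range over all of (3). With one component, it gives back the familiar exception of an affine mean and constant variance.

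**Mixtures of Causal Models** Mameche et al. [2025] study a latent-aware score for linear mechanisms under a likelihood oracle. Closest to our bivariate setting are Hu et al. [2018], who derive differential equations as necessary conditions for a finite mixture of additive noise models to have a finite backward mixture. They do not classify the solutions. Varambally et al. [2024] and Hulsman et al. [2026] give sufficient conditions for identifying the components of finite mixtures of nonlinear causal models. The latter require a finite polynomial reparametrization of the sufficient statistics. Kumar et al. [2024] treat mixtures of interventions in linear Gaussian models, and Mazaheri et al. [2026] recover a Markov equivalence class for discrete variables under a bounded latent class. In all these works the competing model is a finite mixture too. To our knowledge, neither a characterization against unrestricted latent variables nor the failure for countable mixtures was known.

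**Exponential Sums and Matrix Pencils** Entire functions that are exponential sums in one variable were studied by Ronkin [1996]. Our continuation step is in that spirit, with quadratic exponents. Two deep results are used as stated in Appendix A: the solution of the Lax conjecture [Helton and Vinnikov, 2007; Lewis et al., 2005] and of the conjecture of Bessis et al. [1975] by Stahl [2013]. Heinävaara [2023] also connects Stahl's theorem with hyperbolic polynomials. The use of high frequencies in Theorem 3.6 is inspired by constructions of singular measures on the torus [Rudin, 1969].

**Ordering and Deconvolution** Removing sinks one at a time is a standard strategy [Peters et al., 2014; Rolland et al., 2022]. Estimating a Gaussian variance by deconvolving as far as possible appears in Lindsay [1989] and Schwarz and Van Bellegem [2010]. Our contribution is that this quantity detects the sinks of a causal mixture.

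## 6 Examples

**Nonspectral Edges** The means of a spectral menu are roots of $P(x,\eta)=\prod_l\det(\eta I-A_l-xB_l)$. All roots of this polynomial grow at most linearly in $x$. The variances take finitely many values. A menu is therefore nonspectral as soon as *one* mechanism, on *some* interval, has

- a continuous nonconstant variance,
- a transcendental analytic mean, such as $\tanh x$ or $\sin x$, or
- a polynomial mean of degree at least two, as in a spline.

In the last case, the identity $P(x,f(x))=0$ would extend from the interval to $\mathbb R$ and contradict linear growth. For an edge, it suffices that one of these conditions holds for a positive-measure set of values of the other parents. The remaining subpopulations are unrestricted.

**Case Study: The Hyperbola** Pencils of size two give the pairs $a+bx\pm\sqrt{q(x)}$, with $q$ a nonnegative polynomial of degree at most two. Model (1) has density proportional to

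$$e^{-x^2-y^2/2}\cosh\big(y\sqrt{1+x^2}\big)=\tfrac12\,e^{-x^2-y^2/2}\operatorname{tr}\exp\left[y\begin{pmatrix}x&1\\1&-x\end{pmatrix}\right].$$

This is density (10) below with $s=1$ and $\tau^2=1/2$, so it is reversible. Nonlinear exceptions thus occur even with a Gaussian cause and an independent binary label. By Theorem 3.2(c), the rival needs a latent variable with uncountably many values.

## 7 Conclusion

Hidden heterogeneity can reverse a finite Gaussian causal mixture only when its mechanisms are eigenvalue curves of symmetric pencils, and every such family does occur. Outside this exception, the causal order survives any latent explanation that retains some additive Gaussian noise. Natural next questions are convergence rates under a quantitative distance from spectral menus, and the exceptional sets of other noise families.

## References

D. Bessis, P. Moussa, M. Villani (1975). Monotonic converging variational approximations to the functional integrals in quantum statistical mechanics. *J. Math. Phys.* 16.

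O. Heinävaara (2023). Tracial joint spectral measures. arXiv preprint.

J. W. Helton, V. Vinnikov (2007). Linear matrix inequality representation of sets. *Comm. Pure Appl. Math.* 60.

P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf (2008). Nonlinear causal discovery with additive noise models. *NeurIPS*.

S. Hu, Z. Chen, V. Partovi Nia, L. Chan, Y. Geng (2018). Causal inference and mechanism clustering of a mixture of additive noise models. *NeurIPS*.

R. Hulsman, C. Balsells-Rodas, S. Magliacane (2026). Identifiable Markov switching models with instantaneous effects and exponential families. *ICML*. arXiv:2606.02231.

A. Immer, C. Schultheiss, J. Vogt, B. Schölkopf, P. Bühlmann, A. Marx (2023). On the identifiability and estimation of causal location-scale noise models. *ICML*.

T. Kato (1995). *Perturbation Theory for Linear Operators*. Springer.

A. Kumar, K. Shiragur, C. Uhler (2024). Learning mixtures of unknown causal interventions. *NeurIPS*.

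A. Lewis, P. Parrilo, M. Ramana (2005). The Lax conjecture is true. *Proc. Amer. Math. Soc.* 133.

B. Lindsay (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17.

S. Mameche, J. Kalofolias, J. Vreeken (2025). Causal mixture models: characterization and discovery. *NeurIPS*.

B. Mazaheri, S. Gordon, Y. Rabani, L. Schulman (2026). Causal discovery in mixtures of populations. *UAI*. arXiv:2311.07454.

J. Peters, J. Mooij, D. Janzing, B. Schölkopf (2014). Causal discovery with continuous additive noise models. *JMLR* 15.

P. Rolland et al. (2022). Score matching enables causal discovery of nonlinear additive noise models. *ICML*.

L. I. Ronkin (1996). On entire functions of $n$ variables being quasipolynomials in one of the variables. *Mat. Fiz. Anal. Geom.* 3.

W. Rudin (1969). *Function Theory in Polydiscs*. Benjamin.

M. Schwarz, S. Van Bellegem (2010). Consistent density deconvolution under partially known error distribution. *Statist. Probab. Lett.* 80.

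H. Stahl (2013). Proof of the BMV conjecture. *Acta Math.* 211.

S. Varambally, Y.-A. Ma, R. Yu (2024). Discovering mixtures of structural causal models from time series data. *ICML*.

## A Preliminaries

Write $\varphi_\tau$ for the density of $\mathcal N(0,\tau^2)$ and $\mathrm i$ for the imaginary unit. We use four known facts.

**Fact A.1.** Exponentials $e^{q(t)}$ of distinct complex polynomials with $q(0)=0$ are linearly independent over $\mathbb C[t]$. In particular, a finite Gaussian mixture determines its components.

**Fact A.2** (Helton and Vinnikov, 2007; Lewis et al., 2005). Let $P(x,\eta)$ be a real polynomial of total degree $d$, monic of degree $d$ in $\eta$. If $P(x,\cdot)$ has only real roots for every real $x$, then $P=\det(\eta I-A-xB)$ for real symmetric $d\times d$ matrices $A,B$. This is the dehomogenized form of the Lax conjecture.

**Fact A.3** (Stahl, 2013). For Hermitian $A,B$, there is a compactly supported positive measure $\mu$ with $\operatorname{tr}e^{A+xB}=\int e^{x\theta}\mu(d\theta)$ for all real $x$. The usual statement has $-B$ positive semidefinite. Adding a multiple of the identity to $B$ translates $\mu$.

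**Fact A.4** (Rellich; see Kato, 1995, Ch. II, §6). For real symmetric $A,B$, the eigenvalues of $B+\epsilon A$ can be numbered to be holomorphic near $\epsilon=0$ and real for real $\epsilon$.

## B Proof of Theorem 3.2

### B.1 Reversible Menus Are Spectral

Write $X=\Theta+\tau N$ with $N$ independent of $(\Theta,Y)$. Then $X$ has a positive density $p_X$. Define

$$G(z,t)=\mathbb E\big[\varphi_\tau(z-\Theta)\,e^{-Y^2/2}\,e^{\mathrm itY}\big].$$

Since $|\varphi_\tau(z-\theta)|\le\varphi_\tau(0)e^{(\operatorname{Im}z)^2/2\tau^2}$ for real $\theta$, the function $G$ is entire on $\mathbb C^2$, and

$$|\partial_t^jG(z,t)|\le C_j\,e^{|z|^2/2\tau^2}\qquad(z\in\mathbb C,\ t\in\mathbb R). \tag{5}$$

For almost every real $x$, $G(x,\cdot)$ is the Fourier transform of $y\mapsto p_X(x)e^{-y^2/2}p(y\mid x)$. The factor $e^{-y^2/2}$ turns $\mathcal N(f,s)$ into a positive multiple of $\mathcal N\big(\tfrac f{1+s},\tfrac s{1+s}\big)$. This map on parameters is injective, and it rescales all means of a given variance by the same constant. It therefore suffices to show that the transformed menu is spectral. From now on $(f_k,s_k)$ denote transformed parameters. For almost every real $z$,

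$$G(z,t)=\sum_{k=1}^K w_k\,e^{\mathrm itf_k-s_kt^2/2},\qquad w_k\ne0,\quad (f_k,s_k)\text{ distinct}, \tag{6}$$

where $f_k\in\mathbb R$, $0<s_k<1$, and $K$ may at first depend on $z$.

**Step 1: Continuation to complex causes.** The functions $m_j(z)=\mathrm i^{-j}\partial_t^jG(z,0)$ are entire. Representation (6) is equivalent to the equations

$$m_j=\sum_{k=1}^K w_kM_j(f_k,s_k),\qquad j=0,1,\dots, \tag{7}$$

together with the side conditions in (6). Here $M_j\in\mathbb Q[f,s]$ is the $j$th moment of $\mathcal N(f,s)$.

The ring $\mathbb Q[m_0,m_1,\dots]$ is countable, and each nonzero element has countably many zeros. Choose a real $x_0$ at which (6) holds and no nonzero element vanishes. Fix $K$ to be the number of components at $x_0$. Evaluation at $x_0$ embeds the field $\mathbb L=\mathbb Q(m_0,m_1,\dots)$ into $\mathbb C$.

By Fact A.1, system (7) at $x_0$, with its side conditions, has exactly $K!$ complex solutions. Automorphisms of $\mathbb C$ that fix the image of $\mathbb L$ permute these solutions. A number transcendental over that image has infinitely many conjugates under these automorphisms, so the coordinates of the solutions are algebraic over it. Hence (7), with its side conditions, has a solution in a finite extension $\mathbb L(\alpha)$.

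The minimal polynomial of $\alpha$ has meromorphic coefficients. Outside a closed discrete set $E\subset\mathbb C$, its roots are simple and locally holomorphic. Substituting a local root for $\alpha$ turns $w_k,f_k,s_k$ into local meromorphic functions satisfying (7). Enlarge $E$ by the poles of the coefficients expressing them in $\alpha$, and by the zeros of the norms of the finitely many elements required to be nonzero.

Then (6) holds near every $z\notin E$, with holomorphic $w_k,f_k,s_k$. By Fact A.1, the unordered set of triples $(w_k,f_k,s_k)$ is determined by $z$. Symmetric polynomials in the triples are thus single-valued on $\mathbb C\setminus E$. At points of $E$, all branches have Puiseux expansions with finitely many negative powers, because they are algebraic over meromorphic functions.

**Step 2: The variances are constant.** Put $e_k(t)=e^{\mathrm itf_k-s_kt^2/2}$. Then $\partial_t^je_k=H_j(t,f_k,s_k)\,e_k$ for polynomials $H_j$. Let

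$$W(t)=\det\big[H_j(t,f_k,s_k)\big]_{0\le j<K,\ 1\le k\le K}.$$

For $z\notin E$ this is a nonzero polynomial in $t$, since linearly independent analytic functions have a nonzero Wronskian. Differentiate (6) up to $K-1$ times in $t$, apply Cramer's rule, and use (5). For real $t$ this gives

$$|w_k\,W(t)\,e_k(t)|\le C\Big(1+|t|+\sum_l(|f_l|+|s_l|)\Big)^{C}e^{|z|^2/2\tau^2}. \tag{8}$$

Here and below, $C$ denotes constants independent of $z$ and $t$.

Letting $t\to\infty$ in (8) shows that $\operatorname{Re}s_k\ge0$. The elementary symmetric functions of the $1/(1+s_k)$ are therefore bounded and holomorphic on $\mathbb C\setminus E$. They extend across $E$ and are constant by Liouville's theorem. So the $s_k$ are constants, equal to their values in $(0,1)$ at $x_0$.

**Step 3: The means grow at most linearly.** Let $d$ be the largest power of $t$ whose coefficient $c(z)$ in $W$ is not identically zero. Renumbering the components changes only the sign of $c$. Thus

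$$h=c^{2K}\prod_kw_k^2$$

is single-valued, meromorphic on $\mathbb C$, and not identically zero.

On any real interval of length one, $\max|W|\ge\kappa_d|c|$, where $\kappa_d>0$ depends only on $d$. Apply this to $[t_k,t_k+1]$ with $t_k=-\operatorname{Im}f_k/s_k$. On that interval,

$$\log|e_k(t)|=\frac{(\operatorname{Im}f_k)^2}{2s_k}-\frac{s_k(t-t_k)^2}2\ \ge\ \frac{(\operatorname{Im}f_k)^2-1}{2}.$$

Set $u=\sum_k(\operatorname{Im}f_k)^2$ and $V=\sum_k|f_k|^2$. For each $k$, evaluate (8) where $|W|$ is largest on that interval, take logarithms, and sum over $k$. We obtain

$$u+\log|h|\le C\big(1+|z|^2+\log(1+V)\big)\qquad(z\notin E). \tag{9}$$

Suppose that some $f_k$ had a negative Puiseux exponent at $z_1\in E$. Along a suitable ray towards $z_1$, $u$ would grow at least like a negative power of $|z-z_1|$. All other terms in (9) are $O(\big|\log|z-z_1|\big|)$, a contradiction.

The $f_k$ are therefore locally bounded on $\mathbb C$. Consequently $\sum_kf_k^2$ is entire, and $V$ extends to a continuous subharmonic function on $\mathbb C$. By (9), $h$ is locally bounded, hence entire.

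Let $\bar V(R)$ be the mean of $V$ over the circle $|z|=R\ge1$, and average (9) over this circle. Three observations apply:

- $V=2u+\operatorname{Re}\sum_kf_k^2$, and the last term has constant mean.
- The mean of $\log|h|$ is nondecreasing in $R$, hence bounded below.
- The mean of $\log(1+V)$ is at most $\log(1+\bar V)$, by concavity.

They give $\bar V\le C(1+R^2+\log(1+\bar V))$, so $\bar V(R)=O(R^2)$. Since $V$ is nonnegative and subharmonic, $V(z)\le3\bar V(2|z|)$. Hence $|f_k(z)|\le C(1+|z|)$.

**Step 4: The pencil.** For each value $s$ among the $s_k$, let

$$P_s(z,\eta)=\prod_{k:\,s_k=s}(\eta-f_k(z)),$$

of degree $d_s$ in $\eta$. The coefficient of $\eta^{d_s-j}$ is entire and $O(|z|^j)$, so it is a polynomial of degree at most $j$.

For almost every real $x$, uniqueness in (6) shows that the roots of $P_s(x,\cdot)$ are exactly the means of variance $s$ in the transformed menu, and that no other variances occur. These roots are real. By continuity, $P_s$ is a real polynomial and has only real roots for every real $x$. Fact A.2 gives $P_s=\det(\eta I-A_s-xB_s)$. This proves (a). ∎

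### B.2 Spectral Menus Are Reversible

Given a spectral menu, choose $\tau>0$ with $\tau^{-2}>\max_l\|B_l\|^2/s_l$, and set

$$p(x,y)\ \propto\ e^{-x^2/2\tau^2}\sum_l e^{-y^2/2s_l}\operatorname{tr}e^{y(A_l+xB_l)/s_l}. \tag{10}$$

An eigenvalue $\lambda$ of $A_l+xB_l$ contributes $e^{-x^2/2\tau^2+\lambda^2/2s_l}\,e^{-(y-\lambda)^2/2s_l}$. Hence (10) is integrable, and $Y$ given $X$ has the required menu.

For fixed $y$, Fact A.3 writes (10) as $e^{-x^2/2\tau^2}\int e^{x\theta}\mu_y(d\theta)$ with $\mu_y\ge0$. So $X$ given $Y=y$ is a mixture of the laws $\mathcal N(\tau^2\theta,\tau^2)$. The law of the mixing location has characteristic function $e^{\tau^2t^2/2}\,\mathbb E[e^{\mathrm itX}\mid Y=y]$, and is therefore weakly continuous in $y$.

Let $g(y,\cdot)$ be its quantile function and $U$ an independent uniform variable. Then $X=g(Y,U)+\tau N$ generates (10). If the matrices are diagonal, $\mu_y$ has a bounded number of atoms, and $U$ can be taken to be the index of the atom. This proves (b). ∎

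### B.3 Discretely Reversible Menus Are Linear

We keep the notation of B.1. The measure $e^{-y^2/2}\,\mathbb P(\Theta\in d\theta,Y\in dy)$ now has the form $\nu_y(d\theta)\,dy$, with $\nu_y$ finite and purely atomic. Fourier inversion of (6) gives

$$\int\varphi_\tau(z-\theta)\,\nu_y(d\theta)=\sum_kw_k(z)\,\varphi_{\sqrt{s_k}}\big(y-f_k(z)\big)=:F(z,y)$$

for each $z\notin E$ and almost every $y$. By using a countable dense set of $z$ and continuity, for almost every $y$ this holds for all $z\notin E$. Choose a countable dense set $D$ of such $y$. For $y\in D$ and real $v$ with $\mathrm iv\notin E$,

$$Q_y(v):=e^{-v^2/2\tau^2}F(\mathrm iv,y)=\int e^{\mathrm iv\theta/\tau^2}\varphi_\tau(\theta)\,\nu_y(d\theta)$$

is an absolutely convergent trigonometric series in $v$.

By (a) and Fact A.4, for large $|z|$ the branches satisfy $f_k(z)=b_kz+a_k+O(1/|z|)$ with $a_k,b_k$ real.

Fix $v\ne0$ with $\mathrm iv\notin E$. Consider the countable set of numbers $\omega$ consisting of the frequencies of all $Q_y$ and all $yb_k/s_k$, for $y\in D$. By Dirichlet's simultaneous approximation theorem, there are $v_m\to\infty$ with $e^{\mathrm i\omega v_m}\to1$ for every such $\omega$. A vanishing perturbation ensures $\mathrm i(v+v_m)\notin E$. Then $Q_y(v+v_m)\to Q_y(v)$ for all $y\in D$.

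As a function of $y$, $Q_y(v+v_m)$ lies in the span of the $K$ functions

$$e^{\mathrm iyb_kv_m/s_k}\,e^{(y\lambda_{km}-y^2/2)/s_k},\qquad \lambda_{km}=f_k(\mathrm i(v+v_m))-\mathrm ib_kv_m\ \longrightarrow\ a_k+\mathrm ib_kv.$$

Within each group of indices with equal $(s_k,a_k,b_k)$, replace these functions by their successive divided differences in $\lambda$. The span is unchanged. The new basis converges pointwise on $D$ to $K$ functions of the form

$$\frac{(y/s_k)^j}{j!}\,e^{(y(a_k+\mathrm ib_kv)-y^2/2)/s_k}.$$

These limits are linearly independent by Fact A.1, and hence independent on some $K$ points of $D$. The coefficients of $Q_y(v+v_m)$ in the new basis therefore converge. So $F(\mathrm iv,\cdot)$ lies in the span of the limits, first on $D$ and then on $\mathbb R$ by continuity.

By Fact A.1, every $f_k(\mathrm iv)$ equals some $a_l+\mathrm ib_lv$. This holds for all but countably many $v$. By the identity theorem, each local branch near the imaginary axis is one of the functions $a_l+b_lz$. Thus every $P_s$ splits into real linear factors, which proves (c). ∎

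## C Proofs of Theorem 3.4 and Corollary 3.5

We first record a consequence of (2). Let $A$ be ancestral, with $\mathrm{Pa}_j\subseteq A$ and $j\notin A$. Then $N_j$ is independent of $(X_A,Z)$, and $X_A$ has a positive density given each possible value of $Z$. Hence

$$X_j\mid X_A\ \sim\ \sum_k\mathbb P(Z_j=k\mid X_A)\ \mathcal N\big(f_{jk}(X_{\mathrm{Pa}_j}),\sigma_{jk}^2(X_{\mathrm{Pa}_j})\big), \tag{11}$$

and all weights are positive. The menu of (11) is therefore $\mathcal M_j$.

**Part (a).** Suppose that $i$ has no child in $S$. Then $X_{S\setminus\{i\}}$ does not involve $N_i$. We may replace $\sigma_{i,Z_i}N_i$ by $\sigma_0N'+(\sigma_{i,Z_i}^2-\sigma_0^2)^{1/2}N''$, with fresh standard normal $N',N''$. So $v_i(S)\ge\sigma_0^2$.

Now suppose that $i$ has a child $j\in S$ and $v_i(S)>0$. Put $A=S\cap[j-1]$, which is ancestral and contains $\mathrm{Pa}_j$. Write $X_S=\tilde X+\sqrt v\,Ne_i$ with $v>0$. Since $N$ is independent of $\tilde X$, the pair $(X_i,X_j)$ is reversible conditionally on $X_{A\setminus\{i\}}=u$, for Lebesgue-almost every $u$. By (11) and Theorem 3.2(a), the edge $i\to j$ is spectral, a contradiction.

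**Part (b).** In an explanation, let $S$ be an initial segment of the order, with last element $i$. Then $v_i(S)\ge\tau_i^2>0$. If $S$ is ancestral, part (a) shows that $i$ has no child in $S$, so $S\setminus\{i\}$ is ancestral too. Downward induction from $S=[n]$ shows that the order is topological.

Conversely, split every noise term as in part (a), and put $Z$ and all the $N_j''$ into $U$. This gives an explanation in every topological order. The construction applies to any finite CMM.

**Part (c).** By (b), the law determines the set of topological orders. In any of them, (11) and Fact A.1 recover $\mathcal M_j$ from the law of $X_j$ given its predecessors. This menu does not depend on nonparents. It does depend on each parent, since a menu that is constant in $x_i$ is spectral. This determines $\mathcal G$.

Another finite CMM with the same law gives an explanation in its own order, which by (b) is topological for $\mathcal G$. Applying (11) to both models in that order shows that their menus agree almost everywhere. The other model's parent sets must then contain those of $\mathcal G$. ∎

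**Corollary 3.5.** An analytic function that lies in $\mathcal M_j$ almost everywhere agrees with some $(f_{jk},\sigma_{jk}^2)$ on a set of positive measure, and hence everywhere. The mechanisms are thus exactly the analytic selections from the menu.

The density of $X$ is $\sum_z\mathbb P(Z=z)\,p_z$, where $p_z$ is the product of the Gaussian conditionals selected by $z$. For almost every $x_1,\dots,x_{n-1}$, the possible factors in $x_n$ are distinct. By Fact A.1, a linear relation among the $p_z$ splits according to $z_n$. Induction on $n$ shows that the $p_z$ are linearly independent, so the law of $Z$ is determined. ∎

## D Proof of Theorem 3.6

Put $h=2f$, so that $|h'|\le1/2$. We work with measures $m(dx,d\eta)$ that are $2\pi$-periodic in both variables. Call $m$ *balanced* if its Fourier coefficients satisfy

$$\hat m(a,b)\,e^{-b^2/2}=\hat m(b,a)\,e^{-a^2/2}\qquad(a,b\in\mathbb Z).$$

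This says that the convolution of $m$ with $\varphi_1$ in the second variable is symmetric. We construct a positive balanced measure carried by the curves $\eta=h(x)+2\pi q$, $q\in\mathbb Q$.

**Step 1: Moving mass onto curves.** For a smooth real periodic function $\psi$ and $M\in\mathbb N$, let

$$D_M\psi=\frac{2\pi}M\sum_{j\in\mathbb Z}\psi(x,\eta)\,dx\;\delta_{h(x)+2\pi j/M}(d\eta),\qquad d_M=D_M\psi-\psi.$$

We claim that there are smooth real functions $e_M\to0$, uniformly, such that $d_M+e_M$ is balanced.

The coefficient $\hat\psi(a,b)$ is the mean over $u\in[0,2\pi]$ of

$$I_{ab}(u)=\frac1{2\pi}\int_0^{2\pi}\psi(x,h(x)+u)\,e^{-\mathrm i(ax+bh(x)+bu)}\,dx.$$

The corresponding coefficient of $D_M\psi$ is the Riemann sum of $I_{ab}$ over $M$ equally spaced points. So $\hat d_M$ is uniformly bounded and tends to zero pointwise.

On the cone $|a|\ge\frac34|b|$ we have $|a+bh'(x)|\ge|a|/3$. Repeated integration by parts in $x$ gives $|\hat d_M(a,b)|\le C_k(1+|a|)^{-k}$ on this cone, for every $k$ and uniformly in $M$. Define

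$$\hat e_M(a,b)=\begin{cases}-\hat d_M(a,b)+\hat d_M(b,a)\,e^{(b^2-a^2)/2},&|a|>|b|,\\ -\hat d_M(a,b),&|a|=|b|,\\ 0,&|a|<|b|.\end{cases}$$

These coefficients are conjugate-symmetric, and they make $d_M+e_M$ balanced. They also decay faster than any power, uniformly in $M$. Indeed, in the first two cases $(a,b)$ lies in the cone. In the first case, either $(b,a)$ lies in the cone as well, or $e^{(b^2-a^2)/2}\le e^{-7a^2/32}$. Dominated convergence proves the claim.

**Step 2: Exhausting the smooth part.** Start with $\psi_0=1$, which is balanced. Given a smooth $\psi_k>0$, apply Step 1 to $\psi_k/2$. Choose a multiple $M_k$ of $k!$ so large that the correction $e$ satisfies $|e|\le\psi_k/4$, and set $\psi_{k+1}=\psi_k/2+e$. Then $0<\psi_k\le(3/4)^k$. By induction,

$$\psi_k+\sum_{l<k}D_{M_l}(\psi_l/2)$$

is balanced. Its limit $m=\sum_{l\ge0}D_{M_l}(\psi_l/2)$ is positive, balanced, finite on each period cell, and carried by the required curves.

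**Step 3: The joint law.** Let $(X,H)$ have law proportional to $\varphi_1(x)\varphi_{\sqrt2}(\eta)\,m(dx,d\eta)$. Put $Y=H/2+N/\sqrt2$ with $N$ independent and standard normal. Then $U=H/2-f(X)$ lies in $\pi\mathbb Q$. Because

$$\varphi_{\sqrt2}(\eta)\,\varphi_{1/\sqrt2}(y-\eta/2)=\varphi_1(y)\,\varphi_1(y-\eta),$$

the density of $(X,Y)$ is proportional to $\varphi_1(x)\varphi_1(y)$ times the convolution of $m$ with $\varphi_1$ in the second variable. It is symmetric, since $m$ is balanced.

**Step 4: An independent label.** Let $\rho_q(x)=\mathbb P(U=\pi q\mid X=x)$. Up to normalization over $q$, it equals

$$\varphi_{\sqrt2}(h(x)+2\pi q)\sum_{l:\ M_lq\in\mathbb Z}\frac{\pi}{M_l}\,\psi_l(x,h(x)+2\pi q).$$

These functions are positive, continuous and periodic. Their suprema are summable over $q$, because $\psi_l\le(3/4)^l$. Hence $\sum_q\sup\rho_q<\infty$ and $\inf\rho_0>0$. Split state $0$ into two states, one of which, called $*$, has the constant probability $\frac12\inf\rho_0$.

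We now generate $U$ by rejection sampling. Independently of $X$, draw independent pairs $(q,\ell)$. The state $q$ has probability proportional to $\sup\rho_q$, and independently $\ell\ge1$ has probability $2^{-\ell}$. A pair is *accepted at $x$* if the $\ell$th binary digit of $\rho_q(x)/\sup\rho_q$ is one, where $1=0.11\ldots$. The state of the first accepted pair has law $(\rho_q(x))_q$.

Pairs with $q=*$ are accepted at every $x$. So it suffices to keep the finite list $Z$ of pairs up to the first $*$. This list takes countably many values and is independent of $X$, and $U$ is a measurable function of $(X,Z)$. ∎

## E Proof of Theorem 4.1

Let $\Gamma_m^\circ(v)$ be the matrix $\Gamma_m(v)$ formed with the true characteristic function. By Bochner's theorem and the density of the $t_a$, all $\Gamma^\circ_m(v)$ are positive semidefinite if $v<v_i(S)$. If $v>v_i(S)$, some $\Gamma^\circ_m(v)$ has a negative eigenvalue.

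Over all $S$, at most $2^nr^2$ values of $\hat\chi$ are used. By Hoeffding's inequality, the probability that any of them errs by more than $r^{-1/3}$ is at most $2^{n+2}r^2e^{-r^{1/3}/4}$. This is summable in $r$. So almost surely, for all large $r$, the norm $\|\Gamma_m(v)-\Gamma^\circ_m(v)\|$ is within the tolerance in (4), for all $m\le r$ and $v\le1$.

Then no $v<v_i(S)$ is rejected. Each fixed dyadic $v\in(v_i(S),1]$ is eventually rejected, since the tolerance tends to zero for fixed $m$. Hence $\hat v_i(S)\to\min\{v_i(S),1\}$ for all $i$ and $S$.

Every nonempty ancestral set $S$ has a node without children in $S$. By Theorem 3.4(a), for large $r$ the algorithm selects such a node from every ancestral $S$. Removing it leaves an ancestral set, so the output is a topological order. ∎

## F Limitations

The true noise must be Gaussian or a finite Gaussian mixture, and the rival noise must have a Gaussian component.

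Linear edges are spectral, so our results do not orient them. By Theorem 3.2(b), doing so requires further restrictions, such as the independence of labels used by Mameche et al. [2025].

Theorem 3.2 characterizes the menus that can be reversed. For a given spectral menu, it does not list all the weights and cause distributions that make it reversible.

In Theorem 3.6, the label is either dependent on the cause with smooth mechanisms, or independent with measurable ones. We do not know whether an example can have both independence and smoothness.

Finally, Theorem 4.1 concerns the order only and gives no rate. Recovery of the parent sets and mechanisms is proved at the population level. We have not evaluated the algorithm empirically.
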